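# Optimality-equivalent relaxations with the objective in the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** A relaxation is optimality-equivalent if it has the same optimal solutions as the original problem. We study relaxations given by a fixed, bounded second-order cone system whose right-hand side depends affinely on the unit objective vector. A compact convex set has such a relaxation with the correct value for every objective if and only if it is semialgebraic, and the optimal solution can then be preserved whenever it is unique. All optimal sets can be preserved if and only if, in addition, they have second-order cone representations of bounded size. For 0/1 polytopes, linear optimization is polynomial if and only if one can construct in polynomial time such a relaxation, with linear inequalities and a single ball, that is optimality-equivalent for all objectives whose best vertex wins by a prescribed exponentially small gap. For these polytopes, $n+1$ cones in dimension $n$ give the correct value for every real objective within polynomial size. Some matching polytopes need $\Omega(n/\log^2 n)$ cones to do so.

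**Keywords** Convex relaxation · Extended formulation · Second-order cone programming · Semialgebraic set

## 1 Introduction

Many optimization methods replace the feasible set $S$ by a larger set that is easier to describe. Ben Ameur and Neto [3] call such a relaxation *optimality-equivalent* for a linear objective $c$ if it leaves the optimal solutions unchanged. They characterize this property by how much the valid inequalities with normals close to $c$ are weakened. Their main example starts from a polytope $S=\{x: A_0x\le b_0\}$ and a number $\lambda\ge 0$:

$$\max\{c^tx:\ A_0x+\lambda A_0(c-u)\le b_0,\ \|u\|\le 1\}. \tag{1}$$

This program is optimality-equivalent for every unit vector $c$, but it is no smaller than the original one. Their paper ends by proposing a search for other transformations that turn difficult problems into simpler ones.

In (1) the matrix is fixed, while $c$ also occurs in the right-hand side. This places (1) between two well-understood extremes. If a relaxation may depend on $c$ arbitrarily, one inequality gives the optimal value. If it may not depend on $c$ at all, there are strong obstructions. Following Yannakakis [20], exponential lower bounds on linear formulations were proved for NP-hard problems [12] and for matching [16]. Smooth, positively curved semialgebraic convex bodies have second-order cone representations [18], but the $3\times3$ semidefinite cone has none [10], and some compact convex semialgebraic sets have no semidefinite representation [17].

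Other ways around these obstructions have been studied. The linear programs of Avis, Bremner, Tiwary and Watanabe [1] decide any problem in P, but only for objectives that encode binary inputs. Hertrich and Loho [13] proposed writing the optimal value as a difference of two linear programs, which can save an exponential factor [6]. Kolman, Koreček and Tiwary [14] proved that such differences capture polynomial time, and report concurrent proofs for integral polytopes. These constructions do not give a relaxation of $S$ over which $c^tx$ is maximized.

We study relaxations that have the same form as (1): a fixed, bounded second-order cone system with the unit objective in the right-hand side. There are three main results.

- *Existence* (Theorem 4.2). Every compact convex semialgebraic set has one such relaxation that gives the optimal value for all objectives, and the optimal solution when it is unique. We also characterize the sets for which every optimal set can be preserved.
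- *Polynomial time* (Theorem 4.4). Linear inequalities and one ball, exactly as in (1), characterize the families of 0/1 polytopes over which one can optimize in polynomial time. Here optimality-equivalence is required for the objectives whose best vertex wins by at least $2^{-\ell}$, and the construction must be polynomial in $\ell$ too.
- *All real objectives* (Theorems 4.5 and 4.6). For the same families, $n+1$ cones give a relaxation of polynomial size that has the correct value for every objective, including those with ties. A lower bound shows that this number is optimal up to a factor $O(\log^2n)$.

These are results about formulations, and they do not give faster algorithms. The programs we build are degenerate. Proposition 4.8 explains why: a relaxation that is always exact and has bounded multipliers is contained in one of type (1), and it must represent every optimal face.

Several ingredients are borrowed. Circuits are simulated by linear programs in [20] and by semidefinite programs in [19]. Chains of absolute values controlled by a norm come from [5], homogenized systems from [2], and shifted grids from [11,14]. Theorem 4.5 uses a theorem of [14]. Our starting point is that the equation $\|c\|=1$ can force convex constraints to be tight.

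Section 2 gives the definitions, and Sect. 3 the basic constructions. The main results are proved in Sect. 4 and applied in Sect. 5. Section 6 lists some open questions.

## 2 Notation and simple examples

Let $n\ge2$. We write $B$ for the Euclidean unit ball of $\mathbb R^n$ and $\mathbb S$ for the unit sphere. For a nonempty compact convex set $S$, put $h(c)=\max_{x\in S}c^tx$ and let $F(c)$ be the set of maximizers.

A *system* has the form

$$Az+Cc+b\in\mathcal K=\mathbb R_+^m\times L_1\times\dots\times L_k,\qquad z=(x,y), \tag{2}$$

where each $L_i$ is a second-order cone $\{(u,\tau):\|u\|\le\tau\}$ of any dimension. We say that it has $m$ linear inequalities and $k$ cones. Its *size* is the dimension of $\mathcal K$. Equations count as two inequalities. The solution set is denoted by $Z(c)$, and its projection on $x$ by $T(c)$.

**All systems in this paper are bounded**, which means that $Az\in\mathcal K$ only for $z=0$. The sets $Z(c)$, $c\in B$, then lie in a common ball, and the number of variables is at most the size. A system with $C=0$ is *ordinary*, and it *represents* the set $T$. Rational powers and geometric means of nonnegative variables in a box give ordinary systems, whenever the inequality has the convex direction [4].

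A system is a *right-hand-side relaxation* (RHS relaxation) of $S$ if $S\subseteq T(c)$ for all $c\in\mathbb S$. By convexity, this then holds for all $c\in B$. The relaxation is *exact at $c$* if $\max_{x\in T(c)}c^tx=h(c)$. It is *optimality-equivalent at $c$* if the set of maximizers over $T(c)$ is $F(c)$.

If $S$ is a polytope, the *gap* of $c$ is the value of the best vertex minus that of the second best. It is zero in case of a tie. The extension complexity $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities describing a polyhedron that maps affinely onto $P$.

Program (1) is an RHS relaxation with $T(c)=S+\lambda(B-c)$. Two further examples show what the normalization of $c$ can do. First, the constraints $y_i\ge\pm c_i$ and $\|y\|\le1$ force $y_i=|c_i|$ when $c\in\mathbb S$. Second, for a variable $\lambda\in[0,1]$, the constraints

$$\|c'\|\le\lambda,\qquad \|c-c'\|\le1-\lambda \tag{3}$$

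force $c'=\lambda c$, because equality must hold in the triangle inequality. Thus convex constraints can impose both an absolute value and a product.

## 3 Preliminary results

Call $f:\mathbb S\to\mathbb R$ *rigid* if some system with a one-dimensional $x$ has $T(c)=\{f(c)\}$ for all $c\in\mathbb S$. A rigid function is semialgebraic. It is continuous because its graph is compact.

**Lemma 3.1** *Consider constraints $A(c)z+b(c)\in\mathcal K$, where the entries of $A(c)$ and $b(c)$ are rigid and $z$ is confined to a box. Then some system (2) has the same projection on $z$ for every $c\in\mathbb S$.*

*Proof* After an affine change of variables, it suffices to impose $\xi=f(c)\lambda$ for a rigid $f$ and a variable $\lambda\in[0,1]$. Let (2) be a system for $f$. Impose (3) and $Az'+Cc'+\lambda b\in\mathcal K$, and let $\xi$ be the $x$-coordinate of $z'$. We have $c'=\lambda c$. If $\lambda>0$, the last constraint says that $z'/\lambda\in Z(c)$. If $\lambda=0$, it says that $z'=0$, by boundedness. In both cases $\xi=\lambda f(c)$. □

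**Lemma 3.2** *The rigid functions form an $\mathbb R$-algebra containing the coordinates of $c$. It is closed under $d$-th roots of nonnegative functions, and hence under absolute values, maxima and minima.*

*Proof* The first assertion follows from Lemma 3.1. For a rigid $f\ge0$, put $w=f^d$ and impose $t\ge0$, $t^d\le f$ and $f\le(t^dw)^{1/(d+1)}$. The only solution is $t=f^{1/d}$. □

The next lemma provides roots of some other polynomials. For $d=2r-1\ge3$, write

$$(t-1)(t+1)^{d-1}=\sum_{i\ge r}\alpha_it^i-\sum_{i<r}\alpha_it^i .$$

All of $\alpha_0,\dots,\alpha_d$ are positive, by the unimodality of binomial coefficients.

**Lemma 3.3** *Let $g\ge0$ and $a_0,\dots,a_d$ be rigid, with $\alpha_ig/2\le a_i\le2\alpha_ig$. Where $g>0$, the equation*

$$\sum_{i\ge r}a_it^i=\sum_{i<r}a_it^i$$

*has a unique positive root $t^*$, which lies in $[1/4,4]$. The function $gt^*$, extended by zero where $g=0$, is rigid.*

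*Proof* After division by $t^r$, the left side is increasing and the right side is strictly decreasing. Since $\sum_{i\ge r}\alpha_i=\sum_{i<r}\alpha_i$, comparison at $1/4$ and $4$ locates the root.

For $t\in[1/4,4]$, the inequality $t\le t^*$ holds if and only if some $s\in[4^{-r},4^r]$ satisfies

$$t^r\le s,\qquad \sum_{i\ge r}a_is^{i/r}\le\sum_{i<r}a_is^{i/r}.$$

The powers of $s$ are convex on the left and concave on the right. Lemma 3.1 therefore turns these conditions into a system.

The same construction for the reversed polynomial expresses $t'\le1/t^*$, with $t'\in[1/4,4]$. Adding $tt'\ge1$ forces $t=t^*$ where $g>0$. Where $g=0$, the values $t=t'=1$ are feasible. In both cases $gt$ has the required value. □

We now use some standard facts of real algebraic geometry [7, Chaps. 2 and 7]. Let $p$ be an ultrafilter of semialgebraic subsets of $\mathbb S$. Identify two semialgebraic functions, possibly discontinuous, if they agree on a member of $p$. The resulting germs form a real closed field $K_p$, which is algebraic over the subfield generated by $\mathbb R$ and the coordinates. We also use the following compactness principle.

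(∗) If every ultrafilter contains a member of a given family of semialgebraic sets, then finitely many members of the family cover $\mathbb S$.

**Lemma 3.4** *Every element of $K_p$ is a quotient of germs of rigid functions.*

*Proof* Let $E\subseteq K_p$ be the field of these quotients. Since $K_p$ is algebraic over $E$, it suffices to prove that $E$ is real closed.

Consider the valuation of $E$ whose ring consists of the elements bounded by a real number. Its maximal ideal consists of the infinitesimals, and its residue field is $\mathbb R$. Its value group is divisible by Lemma 3.2. A henselian field with real closed residue field and divisible value group is real closed [9, Sect. 4.3]. So it remains to verify Hensel's condition.

Let $Q(Y)=q_0+q_1Y+\cdots$ have bounded coefficients in $E$, with $q_0$ infinitesimal and $q_1$ not infinitesimal. We need an infinitesimal root in $E$, and we may assume that $q_0\ne0$. Put $\pi=|q_0|^{1/2}\in E$ and choose an odd $d\ge\max\{3,\deg Q\}$. The polynomial

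$$\frac{(t+1)^d}{q_1\pi}\,Q\Big(\pi\,\frac{t-1}{t+1}\Big)$$

differs from $(t-1)(t+1)^{d-1}$ by a polynomial with infinitesimal coefficients. Write the absolute values of its coefficients as $a_i/g$, with rigid $a_i$ and $g\ge0$. Truncating $a_i$ to the interval $[\alpha_ig/2,2\alpha_ig]$ does not change its germ. Lemma 3.3 now gives a root $t^*\in E\cap[1/4,4]$. Then $\pi(t^*-1)/(t^*+1)$ is the required root of $Q$. □

The last lemma is quantitative. A *circuit* is a sequence of assignments

$$y_r=|\varphi_r(c,y_1,\dots,y_{r-1})|,\qquad r=1,\dots,N,$$

with rational affine functions $\varphi_r$. Its outputs are rational affine functions of $w=(c,y)$. Circuits can compute maxima and minima.

**Lemma 3.5** *Given a circuit, one can compute in polynomial time a rational vector $w_0$ and an injective rational matrix $G$ with the following property. For $c\in\mathbb S$, the constraints*

$$y_r\ge\pm\varphi_r\quad(r=1,\dots,N),\qquad \|G(w-w_0)\|\le1 \tag{4}$$

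*have exactly one solution $y$. It is the evaluation of the circuit, and it satisfies $\|G(w-w_0)\|=1$.*

*Proof* Let the integer $\Lambda\ge1$ bound the squared norms of the linear parts of the $\varphi_r$. Put $\epsilon=1/(4\Lambda)$ and

$$q(w)=\|c\|^2+\sum_{r=1}^N\epsilon^r\,(y_r^2-\varphi_r^2).$$

Since $\Lambda\sum_{r>i}\epsilon^r\le\epsilon^i/2$ for $i\ge0$, the quadratic part of $q$ is at least $\frac12(\|c\|^2+\sum_r\epsilon^ry_r^2)$. Moreover, $q$ vanishes at the evaluation of the circuit for $c=0$. Hence $q\le1$ defines an ellipsoid $(w-w_0)^tH(w-w_0)\le1$, with $w_0$ and $H$ rational and $H$ positive definite.

We obtain $H=G^tG$ from a factorization $H=LDL^t$. Each diagonal entry $a/b=ab/b^2$ of $D$ is a sum of polynomially many rational squares, read off from the binary expansion of $ab$.

Finally, if $\|c\|=1$ and $y_r\ge|\varphi_r|$ for all $r$, then $q(w)\ge1$. Equality holds exactly when $y_r=|\varphi_r|$ for all $r$. □

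## 4 Main results

We first show that a single system can absorb any semialgebraic rule for choosing a relaxation of bounded size.

**Proposition 4.1** *Let $S$ be semialgebraic. For each $c\in\mathbb S$, let an ordinary system of size at most $N$ represent a set $U(c)\supseteq S$. Assume that its cone and coefficients depend semialgebraically, not necessarily continuously, on $c$. Then $S$ has an RHS relaxation with $T(c)\subseteq U(c)$ for all $c\in\mathbb S$.*

*Proof* Fix a box $X\supseteq S$ and an ultrafilter $p$. On a member of $p$, the given systems have the same cone $\mathcal K$ and the same number of variables. After dividing the auxiliary variables by a semialgebraic bound, we may assume that they lie in a fixed cube $Y$.

Lemma 3.4 allows us to clear denominators by a positive factor. We obtain a set $V\in p$ and matrices $A(c),b(c)$ with rigid entries such that

$$U(c)=\{x:\ A(c)(x,y)+b(c)\in\mathcal K\text{ for some }y\in Y\}\qquad(c\in V).$$

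Every semialgebraic set is a finite union of sets given by one polynomial equation and some strict inequalities. So we may shrink $V$ within $p$ to a set $\{\eta=0,\ \rho>0\}$, where $\eta,\rho\ge0$ are rigid.

Let $e$ be an interior point of $\mathcal K$ and put

$$\nu(c,x)=\min\{t\ge0:\ A(c)(x,y)+b(c)+te\in\mathcal K\text{ for some }y\in Y\}.$$

This function is continuous and semialgebraic. On the compact set $\mathbb S\times S$, the product $\rho\nu$ vanishes wherever $\eta$ does. The Łojasiewicz inequality [7, Cor. 2.6.7] gives $\rho\nu\le M\eta^{1/q}$ there, for some positive integers $M$ and $q$. Consider the constraints

$$\rho(c)\big(A(c)(x,y)+b(c)\big)+M\eta(c)^{1/q}e\in\mathcal K,\qquad x\in X,\ y\in Y.$$

They can be satisfied for every $x\in S$ and every $c\in\mathbb S$. For $c\in V$, they imply $x\in U(c)$. By Lemmas 3.1 and 3.2, they define an RHS relaxation.

By (∗), finitely many sets $V$ obtained in this way cover $\mathbb S$. Impose the corresponding systems together, with a common $x$ and separate auxiliary variables. □

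This leads to our first characterization.

**Theorem 4.2** *Let $S\subset\mathbb R^n$ be nonempty, compact and convex.*

*(a) $S$ has an RHS relaxation that is exact at every $c\in\mathbb S$ if and only if $S$ is semialgebraic. The relaxation can then be chosen so that, for every $c$, its optimal set has the same affine hull as $F(c)$. In particular, it is optimality-equivalent whenever $F(c)$ is a point.*

*(b) $S$ has an RHS relaxation that is optimality-equivalent at every $c\in\mathbb S$ if and only if $S$ is semialgebraic and, for some $N$, every $F(c)$ is represented by an ordinary system of size at most $N$.*

*Proof* If a relaxation is always exact, then $S=\bigcap_{c\in\mathbb S}T(c)$. This set is semialgebraic by quantifier elimination. If the relaxation is optimality-equivalent at $c$, fixing $c$ and adding the equation $c^tx=h(c)$ represents $F(c)$. This proves necessity in both parts.

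Conversely, let $S$ be semialgebraic. We claim that there is an integer $q$ such that, for every $c\in\mathbb S$, some $\epsilon>0$ satisfies

$$\epsilon\, d(x,F(c))^q\le h(c)-c^tx\qquad\text{for all }x\in S. \tag{5}$$

The Łojasiewicz inequality holds over every real closed field. Apply it over $K_p$, taking for $c$ the germ of the identity. It gives an exponent that works on a member of $p$. By (∗), finitely many exponents suffice. The largest one works everywhere, because the distances are bounded.

For (b), let $U(c)$ be the set of points of a fixed box $X\supseteq S$ that satisfy the inequality in (5). For (a), use the same definition with $F(c)$ replaced by its affine hull. In each case $U(c)$ contains $S$, has the required property for the objective $c$, and has an ordinary representation of size bounded independently of $c$.

There are finitely many formats for such representations. In each format, the coefficients that give a bounded system with these properties form a semialgebraic family over $c$. By semialgebraic choice, we may therefore select such systems semialgebraically. Proposition 4.1 gives $S\subseteq T(c)\subseteq U(c)$, and $T(c)$ inherits the required property. □

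We turn to the size of the relaxation. Consider a family $(S_j)_{j\ge1}$ of nonempty polytopes with vertices in $\{0,1\}^n$, where $n=n(j)$ is polynomially bounded and computable in time polynomial in $j$. Call the family *tractable* if $h(z)$ can be computed, for integer vectors $z$, in time polynomial in $j$ and the encoding length of $z$.

A *one-ball relaxation* is an RHS relaxation that, like (1), consists of linear constraints and one constraint $\|u\|\le1$.

**Proposition 4.3** *For a tractable family, one can construct in time polynomial in $j$ and $\ell$ a rational one-ball relaxation of $S_j$ that is optimality-equivalent at every $c\in\mathbb S$ with gap at least $2^{-\ell}$.*

*Proof* Choose the least integer $R\ge1$ for which $\kappa=n2^{2-R}$ satisfies $2\kappa\le2^{-\ell}$. Put $\eta=2^{-R}/(2n+2)$.

*Rounding.* For each shift $s\in\{0,\dots,n\}$ and each coordinate $i$, define

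$$a_0=c_i/2+2s\eta,\qquad a_{r+1}=2|a_r|-1\quad(0\le r<R).$$

These numbers lie in $[-1,1]$. Since $a_r=\pm(1+a_{r+1})/2$, the signs of $a_0,\dots,a_{R-1}$ determine $a_0$ to within $2^{-R}$, whichever sign is assigned to a zero. For each shift, the signs thus determine a vector $\tilde c\in2^{-R}\mathbb Z^n$ with $\|\tilde c-c\|_1<\kappa$.

As a function of $a_0$, the number $a_r$ is linear between consecutive multiples of $2^{-r}$, with the values $0$ and $\pm1$ at the endpoints. Hence $|a_r|\ge d(a_0,2^{-R}\mathbb Z)$ for $r<R$. For each coordinate, this distance is smaller than $\eta$ for at most one shift. There is therefore a shift, which we call *clean*, for which $|a_r|\ge\eta$ for all coordinates and all $r<R$.

*The system.* One circuit computes all the numbers $a_r$ and $\min\{1,\pm a_r/\eta\}$. Impose (4) for this circuit. This is the only use of the ball. For each $a_r$ with $r<R$, introduce a variable $\beta\in[0,1]$ with

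$$\beta\ge\min\{1,a_r/\eta\},\qquad 1-\beta\ge\min\{1,-a_r/\eta\}.$$

The sign bit of $a_r$ is always a feasible value of $\beta$. It is the only one if $|a_r|\ge\eta$.

By tractability, a Boolean circuit of polynomial size computes from the sign bits of one shift the binary expansions of the $2n$ vectors $\sigma=\tilde c\pm\kappa e_i$ and of the numbers $h(\sigma)$. Write signed numbers as differences of nonnegative ones. Encode a negation by $g=1-g_1$, and a conjunction by

$$0\le g\le g_1,\qquad g\le g_2,\qquad g\ge g_1+g_2-1.$$

These inequalities say $g=g_1g_2$ whenever $g_1\in\{0,1\}$ and $g_2\in[0,1]$. So they also encode the products of the output bits with the coordinates of $x\in[0,1]^n$. Using these products, impose $\sigma^tx\le h(\sigma)$ as linear constraints, for every shift and all $2n$ vectors $\sigma$.

*Verification.* Giving every $\beta$ its sign bit shows that $S_j\subseteq T(c)$ for all $c\in\mathbb S$. For a clean shift all bits are forced, so its $2n$ inequalities hold on $T(c)$.

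Let $c$ have gap at least $2^{-\ell}$ and optimal vertex $x^*$. Since $\|\sigma-c\|_1<2\kappa$, the vertex $x^*$ is optimal for every $\sigma$. Thus $\sigma^t(x-x^*)\le0$ on $T(c)$. The vector $c$ lies in the interior of the convex hull of the $2n$ vectors $\sigma$. So these vectors span $\mathbb R^n$, and $c$ is a combination of them with positive coefficients. It follows that $c^t(x-x^*)<0$ for all $x\in T(c)\setminus\{x^*\}$. □

**Theorem 4.4** *For a family of 0/1 polytopes as above, the following are equivalent:*

*(i) the family is tractable;*

*(ii) one can construct, in time polynomial in $j$ and $\ell$, a rational one-ball relaxation of $S_j$ that is optimality-equivalent at every $c\in\mathbb S$ with gap at least $2^{-\ell}$.*

*Proof* Proposition 4.3 gives one implication. Assume (ii), and let $z$ be an integer objective. The vector $z'=2^nz+(1,2,\dots,2^{n-1})$ has a unique optimal vertex $x^*$ and gap at least $1$. This vertex is also optimal for $z$.

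Stereographic projection gives a rational unit vector $c$, of polynomial encoding length, within distance $1/(2\sqrt n\|z'\|)$ of $z'/\|z'\|$. Its optimal vertex is $x^*$, and its gap is at least $1/(2\|z'\|)$. Construct the relaxation for a corresponding $\ell$.

The optimal value $c^tx^*$ lies in $[-n,n]$ and is a multiple of $1/D$, where $D$ is a common denominator of $c$. To decide whether it is at least $\gamma$, minimize $\|u\|^2$ subject to the linear constraints and $c^tx\ge\gamma$, and compare the minimum with $1$. This convex quadratic program can be solved exactly in polynomial time [15]. Binary search finds the optimal value, and the solution for that value has $x=x^*$. □

Objectives with ties or arbitrarily small gaps can be handled with more cones. We use the following result of Kolman, Koreček and Tiwary [14, Theorem 1.1]. For a tractable family, one can construct in polynomial time circuits with gates $\max,+,-$ that compute $h(c)$ for every real $c$.

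**Theorem 4.5** *For a tractable family, one can construct in time polynomial in $j$ a rational RHS relaxation of $S_j$ with $n+1$ cones that is exact at every $c\in\mathbb S$ and optimality-equivalent whenever $F(c)$ is a point.*

*Proof* Take a circuit computing

$$h_i^0=h(c-e_i),\qquad h_i^1=h(c+e_i)-1\qquad(i=1,\dots,n),$$

and apply Lemma 3.5. For $x\in[0,1]^n$, put $\lambda_i=x_i/n$ and $\lambda_0=1-\sum_{i\ge1}\lambda_i$. Keep the linear inequalities of (4), and replace the ball by

$$w=\sum_{i=0}^nw^i,\qquad\|G(w^i-\lambda_iw_0)\|\le\lambda_i\quad(i=0,\dots,n).$$

These constraints imply (4). So $w$ is the evaluation of the circuit, and it lies on the boundary of the ellipsoid. Equality in the triangle inequality then forces $w^i=\lambda_iw$, and this choice is feasible. The product of $x_i$ with an affine function of $w$ is therefore linear in $(w^i,x_i)$. In particular, we can impose as linear constraints

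$$c^tx\le(1-x_i)h_i^0+x_ih_i^1\qquad(i=1,\dots,n). \tag{6}$$

A vertex with $x_i=0$ has value at most $h_i^0$, and a vertex with $x_i=1$ has value at most $h_i^1$. Hence (6) holds on $S_j$. Both $h_i^0$ and $h_i^1$ are at most $h(c)$, so the relaxation is exact.

Suppose that $F(c)=\{x^*\}$. Then $h_i^0<h(c)$ if $x_i^*=1$, and $h_i^1<h(c)$ if $x_i^*=0$. Thus (6) and $c^tx=h(c)$ imply $x=x^*$. □

The next theorem shows that many cones are needed. The idea is that each cone can cope with only two successive levels of ties.

**Theorem 4.6** *Let $S$ be a polytope with an RHS relaxation that has $m$ linear inequalities and $k$ cones and is exact at every $c\in\mathbb S$. Suppose that, for some $c_0\in\mathbb S$, the face $F(c_0)$ is affinely isomorphic to a product $P_1\times\dots\times P_{2k+1}$ of polytopes of positive dimension. Then $m\ge\min_j\mathrm{xc}(P_j)$.*

*Proof* Put $W(c)=\{z\in Z(c):x\in F(c)\}$. This is a compact convex set that projects onto $F(c)$.

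Call $W$ a *limit* for a face $F$ if it is the Hausdorff limit of sets $W(c_\nu)$, where $c_\nu\in\mathbb S$, $c_\nu\to c_0$ and $F(c_\nu)=F$. Such a limit is convex, lies in $Z(c_0)$ and projects onto $F$. The set $W(c_0)$ is a limit for $F(c_0)$.

*Passing to a smaller face.* If $W$ is a limit for $F$ and $F'$ is a nonempty face of $F$, then some $W'\subseteq W$ is a limit for $F'$. Indeed, let $d$ expose $F'$ in $F$, and let $c'_\nu$ be the normalization of $c_\nu+\epsilon_\nu d$. For sufficiently small $\epsilon_\nu\in(0,1/\nu)$, we have $F(c'_\nu)=F'$. By compactness, we can also ensure that every point of $W(c'_\nu)$ is within $1/\nu$ of $W(c_\nu)$. A subsequence of the sets $W(c'_\nu)$ converges, by Blaschke's selection theorem.

*A potential.* Let $s_i(z)$ be the $L_i$-component of $Az+Cc_0+b$. For a limit $W$, let $I=I(W)$ be the set of indices $i$ for which $s_i(W)$ misses the interior of $L_i$. For such an index, the convex set $s_i(W)$ lies in a ray. Write $s_I=(s_i)_{i\in I}$ and define

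$$\Phi(W)=2(k-|I|)+\dim s_I(W).$$

Then $0\le\Phi(W)\le2k$. If $W'\subseteq W$, then $I(W')\supseteq I$, and each new index adds at most one to the dimension term. Hence $\Phi(W')\le\Phi(W)$, and equality implies

$$I(W')=I,\qquad\mathrm{aff}\,s_I(W')=\mathrm{aff}\,s_I(W). \tag{7}$$

Start with $F(c_0)$ and $W(c_0)$. For $j=1,2,\dots$, try to replace the factor $P_j$ by one of its facets, and the current limit by a smaller limit for the new face, so that $\Phi$ decreases. This cannot succeed $2k+1$ times. So we reach an index $j$, a face $F$ that still has $P_j$ as a factor, and a limit $W$ for $F$ with the following property. For every facet $F'$ of $F$ arising from a facet of $P_j$, there is a limit $W'\subseteq W$ for $F'$ that satisfies (7).

*A linear formulation of $P_j$.* Let $Q$ be the polyhedron defined by the $m$ linear inequalities at $c=c_0$ and by the equations

$$x\in\mathrm{aff}\,F,\qquad s_I(z)\in\mathrm{aff}\,s_I(W).$$

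It contains $W$, so its image in the $j$-th factor contains $P_j$. We show that this image is $P_j$.

Otherwise some $z^+\in Q$ violates the inequality $d^tx\le d_0$ defining one of the facets $F'$ above. Let $W'=\lim W(c'_\nu)$ be the corresponding limit. By (7), there is $z^-\in\mathrm{aff}\,W'$ with $s_I(z^-)=s_I(z^+)$. Put $\Delta=z^+-z^-$. Its $x$-part $\Delta_x$ is parallel to $\mathrm{aff}\,F$ and satisfies $d^t\Delta_x>0$. Since $c'_\nu$ exposes the facet $F'$ of $F$, it is a positive multiple of $d$ on the directions of $\mathrm{aff}\,F$. Thus $(c'_\nu)^t\Delta_x>0$.

Choose $z^\circ$ in the relative interior of $W'$, and points $z_\nu\in W(c'_\nu)$ tending to $z^\circ$. Consider the effect of moving $z_\nu$ in the direction $\Delta$.

- The components in the cones $L_i$, $i\in I$, do not change.
- For $i\notin I$, the point $s_i(z^\circ)$ is interior to $L_i$, by (7). These constraints allow a small move when $\nu$ is large. So do the linear inequalities that are strict at $z^\circ$.
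- A linear inequality that is tight at $z^\circ$ is tight on $\mathrm{aff}\,W'$, and hence at $z^-$. It holds at $z^+$, so the move does not decrease its slack.

For large $\nu$ and small $\theta>0$, we obtain $z_\nu+\theta\Delta\in Z(c'_\nu)$. The value of this point exceeds $h(c'_\nu)$, which contradicts exactness. Hence $\mathrm{xc}(P_j)\le m$. □

We end with two limitations. The first concerns relaxations without any cone.

**Proposition 4.7** *Let an RHS relaxation of a polytope $S$ have no cones, and let it be exact on an open set $\Omega\subseteq\mathbb S$. Then the fixed relaxation $T(0)$ is also exact on $\Omega$.*

*Proof* For each $c$, the linear program has a basic optimal dual solution $\mu=Mc$, where $M$ belongs to a finite set of matrices. A dense subset of $\Omega$ is covered by open sets on each of which one matrix $M$ works and $h$ is linear. Fix such a set.

Weak duality gives $h(c)\le\mu^t(Cu+b)$ for all $u\in B$, with equality at $u=c$. Hence $C^tMc=-\lambda c$ for some $\lambda\ge0$. A linear map with an open set of unit eigenvectors is scalar, so $\lambda$ is constant.

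The linear function $b^tMc-h(c)$ therefore equals $\lambda$ on an open part of the sphere. This forces $\lambda=0$. Thus $\max_{x\in T(0)}c^tx\le\mu^tb=h(c)$. Continuity extends this inequality to $\Omega$. □

The second limitation explains the special role of (1).

**Proposition 4.8** *Suppose that an RHS relaxation satisfies, for some $\lambda\ge0$,*

$$\max_{x\in T((1-\theta)c)}c^tx\le h(c)+\lambda\theta\qquad(c\in\mathbb S,\ 0\le\theta\le1). \tag{8}$$

*Then $T(u)\subseteq S+\lambda(B-u)$ for every $u\in\mathbb S$. In particular, the relaxation is optimality-equivalent at every unit objective.*

*Proof* Fix $c\in\mathbb S$. The function $g(v)=\max_{x\in T(v)}c^tx-h(c)$ is concave and nonnegative on $B$. For $u\in\mathbb S\setminus\{c\}$ and small $\theta>0$, put

$$t=\frac{\theta-\theta^2/2}{1-(1-\theta)c^tu}.$$

Then $(1-\theta)c=tu+(1-t)u'$ with $\|u'\|=1$. Hence $t\,g(u)\le g((1-\theta)c)\le\lambda\theta$. Letting $\theta\to0$ gives $g(u)\le\lambda(1-c^tu)$, which also holds for $u=c$.

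For fixed $u$, these inequalities for all $c$ give the inclusion. The maximizers of $u^tx$ over $S+\lambda(B-u)$ are exactly the points of $F(u)$, which gives the last assertion. □

**Remarks**

- Condition (8) holds if the relaxation is always exact and has uniformly bounded dual optimal solutions with no duality gap. Adding one equation to such a relaxation represents any given face $F(c)$. Degeneracy is therefore the price of a system smaller than the representations of these faces.
- Theorem 4.4 covers every integer objective of norm at most $2^\ell$ that has a unique optimum, after normalization. No binary encoding of the objective is supplied to the system.
- Theorem 4.6 puts no restriction on the dimensions of the cones or on the real coefficients. It applies in particular to ordinary systems.

## 5 More examples

We start with sets that have no ordinary representation. Let $S$ be the set of $3\times3$ positive semidefinite matrices of trace one, regarded as a body in its affine hull. It has no second-order cone representation [10]. Its optimal faces are points and discs. By Theorem 4.2(b), one RHS relaxation preserves the optimal set of every objective.

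Next, let $X\subset\mathbb R^q$ be a nonempty compact semialgebraic set. Let $S$ be the convex hull of the vectors of nonconstant monomials of degree at most $d$, evaluated on $X$. If $X$ has interior points, $q\ge3$ and $d\ge4$, then $S$ has no semidefinite representation [17]. Nevertheless, Theorem 4.2(a) gives one second-order cone system that works for all nonconstant polynomials of degree at most $d$. When the normalized vector of nonconstant coefficients is placed in the objective and in the right-hand side, the program gives the global maximum over $X$. It also gives the maximizer when this is unique.

Finally, consider the matching polytope $S$ of the complete graph on $N$ nodes, with $n=\binom N2$. This family is tractable [8]. We use two results of Rothvoß [16]:

- For some $\alpha>0$, the perfect matching polytope on $q$ nodes has extension complexity at least $2^{\alpha q}$, for all even $q\ge4$.
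- Every down-closed polytope between $S$ and $(1+1/N)S$ has extension complexity $2^{\Omega(N)}$.

**Corollary 5.1** *The following hold for RHS relaxations of matching polytopes.*

*(i) On the complete graph, a relaxation without cones that is exact for all objectives of gap greater than $N^{-4}$ has size $2^{\Omega(N)}$. With one ball, size polynomial in $N$ and $\ell$ gives optimality-equivalence for all gaps of at least $2^{-\ell}$.*

*(ii) On the complete graph, a relaxation with $k$ cones that is exact for every objective has at least $2^{\alpha q}$ linear inequalities, provided that $q=2\lfloor N/(4k+2)\rfloor\ge4$.*

*(iii) Every graph with $n$ edges has a relaxation of polynomial size with $n+1$ cones that is exact for every objective. For each fixed $\gamma>0$ and all large $n$, some graph with $n$ edges requires $\Omega(n/\log^2n)$ cones in any such relaxation of size at most $n^\gamma$.*

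*Proof* (i) The upper bound is Proposition 4.3. For the lower bound, Proposition 4.7 shows that $T(0)$ is exact for the same objectives.

Let $a^tx\le h(a)$ be a degree or odd-set inequality. Then $a$ is a 0/1 vector and $h(a)\ge1$. Let $x^*$ be a vertex attaining $h(a)$. The normalization of $a+(2x^*-\mathbf 1)/(nN)$ has optimal vertex $x^*$ and gap at least $1/(2n^{3/2}N)>N^{-4}$. Exactness gives

$$a^tx\le h(a)+\frac{\|x-x^*\|_1}{nN}\le(1+1/N)\,h(a)\qquad\text{for }x\in T(0)\cap[0,1]^n.$$

By Edmonds' description [8], the down-closure of $T(0)\cap[0,1]^n$ lies between $S$ and $(1+1/N)S$. It has a formulation with only $O(n)$ more inequalities than $T(0)$.

(ii) Choose $2k+1$ disjoint cliques of order $q$. Give their edges weight $1$, and all other edges weight $-1$. The optimal face is a product of $2k+1$ perfect matching polytopes. Apply Theorem 4.6.

(iii) The circuits of [14] exist for every graph [14, Cor. 1.3], so the proof of Theorem 4.5 gives the upper bound. For the lower bound, let $q\ge4$ be the least even integer with $2^{\alpha q}>n^\gamma$. Take $r=\lfloor n/\binom q2\rfloor$ disjoint cliques of order $q$, and add isolated edges to reach $n$ edges. If $2k+1\le r$, Theorem 4.6 applies to a proper face and gives more than $n^\gamma$ inequalities. Hence $k\ge r/2=\Omega(n/\log^2n)$. □

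## 6 Conclusion and further research

Placing the unit objective in the right-hand side changes what a fixed conic relaxation can do. For exact optimal values and unique optimal solutions over compact convex sets, the only condition is that the set be semialgebraic. For 0/1 polytopes and objectives with a prescribed gap, the format of (1) captures polynomial time. Exactness for all real objectives is also possible in polynomial size, and in the worst case it requires a nearly linear number of cones.

Several questions remain. A factor $\log^2n$ separates the bounds in Corollary 5.1(iii), and our lower bound does not cover unbounded systems. The proof of Theorem 4.2 gives no estimate of the size in terms of the degrees defining $S$. Finally, our polynomial constructions simulate an optimization algorithm. It would be interesting to derive a small RHS relaxation for matching directly from its combinatorial structure.
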